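# SECOND-MOMENT MEMORY CAPS LENGTH GENERALIZATION IN FORGETTING ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-layer forgetting-attention model of latest-value retrieval, trained on lags up to $R$, gradient descent (GD) is known to stop generalizing after lag $R+2$. Adam with zero scalar stabilizers and a quickly decaying schedule reaches a lag at least proportional to its cumulative learning rate. We ask whether spending more learning rate buys more range, and show that it does so only up to a point. For a large binding multiplier and large width, we determine the order of Adam's range under every nonincreasing, nonsummable schedule whose first step meets an explicit bound. The range after $t$ updates is always $O(\sqrt t)$. Under the schedule $t^{-\gamma}$ with $0\le\gamma<1$, it is $\Theta(t^{\min(\gamma,1-\gamma)})$. A constant step gives a bounded range, whose limit we compute under a stability condition. At the default values $(\beta_1,\beta_2,\eta)=(0.9,0.999,10^{-3})$, Adam has exactly the GD cutoff $R+2$, even without scalar stabilizers. Sign descent at a constant step reaches range $\Theta(t)$. All results concern the exact discrete updates from a random orthogonal initialization.

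## 1 INTRODUCTION

To return the latest value of a key, an attention model must prefer that key to newer records of other keys. It must also prefer the newest record of that key to older ones. Suppose a correct key earns a score advantage $M$ and each record of distance costs $h$. The model can then retrieve up to lag about $M/h$. Training on lags up to $R$ only requires this ratio to exceed $R-1$, so the optimizer decides how much larger it becomes.

Anonymous (2027) introduced a model in which this decision can be analyzed. For suitable learning-rate multipliers, they prove that GD has cutoff $R+2$. They also prove that Adam reaches lag at least $cS_t$, where $S_t$ is the sum of the first $t$ learning rates. The reason is that $M$ is a product of two trained scalars and grows like $S_t^2$, while $h$ grows like $S_t$. Their guarantee covers schedules $t^{-\gamma}$ with $2/3<\gamma\le1$, and it improves as $\gamma$ decreases. Extrapolating it suggests that a constant step should give range $t$. Yet in one of their experiments, a tenfold increase in the learning rate halves Adam's certified range.

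We therefore ask: **how far can Adam learn to retrieve in $t$ updates, and which schedule gets it there?**

**Our contribution.**

- **A range law for general schedules.** We give matching upper and lower bounds (Theorem 1). The best order is $\sqrt t$, attained by inverse-square-root decay. With slower polynomial decay, the range is *inversely* proportional to $S_t$, and we find the leading constant.
- **A finite cutoff at constant step.** Two scalar equations determine the cutoff (Theorem 3). It equals $R+2$ when the second-moment memory is long relative to the step size. Removing the stabilizer is thus not enough to separate Adam from GD.
- **A separation from sign descent.** Without moment memory, the range is $\Theta(S_t)$ for all these schedules (Proposition 4).

### 1.1 Related work

**Forgetting and length generalization.** The recency penalty comes from ALiBi (Press et al., 2022) and the Forgetting Transformer (Lin et al., 2025). We take the task, model, odds formulas and retrieval criterion from Anonymous (2027). We also use their plan of comparing wide tables with a symmetric reference and then summing a tail. Their continuation argument needs consecutive gradients to be nearly equal, which fails in the new regimes here. Kamber & Parhi (2026) observe that large GD steps harm length generalization in linear recurrent networks. They link this to the edge of stability, a different mechanism.

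**Implicit bias of Adam.** A positive stabilizer gives Adam the late-time bias of GD on homogeneous networks (Wang et al., 2021). With zero stabilizer and fast decay, Adam has an $\ell_\infty$-margin bias (Zhang et al., 2024; Gronich & Vardi, 2026a).

**Second-moment memory.** It is known that $\beta_2$ can set Adam's speed. Bai et al. (2026) prove this locally on degenerate polynomials, using moment ratios like those in Lemma 6. The closest result is that of Gronich & Vardi (2026b), for continuous-time Adam on $L$-homogeneous models. Assuming vanishing loss and a positive normalized margin, they show that the loss decays at an exponential rate fixed by $\beta_2$ when $\gamma<1-1/L$. For $L=2$ this is our threshold $1/2$, and (7) below is an analogue of their rate. Under a gradient-convergence assumption, however, all their coordinates slow down by a common factor near this threshold, and the $\ell_\infty$ bias survives it. Our model is not homogeneous. Its coordinates slow down by different factors, which changes the learned predictor. We also work in discrete time and assume nothing about the trajectory.

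## 2 THE RETRIEVAL PROBLEM

### 2.1 Task and retrieval range

An input is a list of records, each holding one of $n\ge2$ keys and a value $\pm1$, followed by a query key that occurs in the list. The target is the last record with that key. The newest record has lag one. Training mixes three families of rows with weights $\kappa,\omega_C,\omega_O$ summing to one:

- calibration, $((a,+1);?a)$;
- recall, $((a,+1),(b,-1)^{\ell-1};?a)$, with $\ell$ uniform on $\{2,\dots,R\}$;
- overwrite, $((a,-1)^2,(b,-1)^j,(a,+1);?a)$, with $j\ge1$ drawn from a finitely supported law $\pi$.

The pair $a\ne b$ and a global sign flip are uniform. Let $F_t$ be the population cross-entropy $F$ after $t$ updates. Let $\mathcal E_t(r)$ be the supremum of the wrong-answer probability over inputs of any length whose target lag is at most $r$. The *retrieval range* is
$$\mathcal R_t=\max\big(\{0\}\cup\{r\ge1:\mathcal E_t(r)\le 1/100\}\big).$$
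Any other threshold in $(0,1)$ gives the same results.

### 2.2 The two-layer model

The parameters are tables $Q,K\in\mathbb R^{n\times d}$ and scalars $q,p,u,v,x,w$. With the sigmoid $\sigma$ and fixed $c_0>0$, $D\in\mathbb R$, put
$$m=c_0qp,\qquad \rho=\sigma(D-2\,\mathrm{softplus}(uv)),\qquad h=\mathrm{softplus}(x).$$
The first layer represents record $i$, whose key is $a_i$, by $z_i=(1-\rho)K_{a_i}+\rho K_{a_{i-1}}$, with $z_1=K_{a_1}$. We call $\rho$ the *leakage*. For query $a$, the second layer gives a record at lag $r$ the score $m\langle Q_a,z_i\rangle-rh$. If $\hat v$ is the softmax average of the values, answer $y$ has probability $\sigma(yw\hat v)$.

Define the gaps $\Delta_{ab}=\langle Q_a,K_a-K_b\rangle$ for $a\ne b$, and set $M_{ab}=m\Delta_{ab}$ and $M=m\Delta_{\min}$. The non-target-to-target attention odds of recall and overwrite rows are (Anonymous, 2027, Lemma 7)
$$\begin{aligned}
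T_{C,\ell}&=e^{-(1-\rho)M_{ab}+h}+e^{-M_{ab}}\sum_{k=2}^{\ell-1}e^{kh},\\
T_{O,j}&=e^{\rho M_{ab}}\big(e^{-(j+1)h}+e^{-(j+2)h}\big)+e^{-(1-2\rho)M_{ab}-jh}+e^{-(1-\rho)M_{ab}}\sum_{k=1}^{j-1}e^{-kh}.
\end{aligned}\tag{1}$$
Calibration rows have odds zero. A row with odds $T$ has loss $\mathrm{softplus}(-w\psi(T))$, where $\psi(T)=(1-T)/(1+T)$.

## 3 SCHEDULE-DEPENDENT RETRIEVAL RANGES

### 3.1 Assumptions

We run full-batch, bias-corrected Adam (Kingma & Ba, 2015) from zero moments, with $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. The stabilizer is $E>0$ on the tables and zero on the scalars, with $0/0=0$. The groups $(q,p)$, $(u,v)$, $x$, $w$ and $(Q,K)$ use the base rate $\eta_t$ times positive multipliers $\alpha_m,\alpha_g,\alpha_x,\alpha_w,\lambda$, respectively. The base rates are positive and nonincreasing, and $S_t=\sum_{s<t}\eta_s\to\infty$. Write
$$\nu=\tfrac12\log\frac1{\beta_2},\quad \mu=\frac{\beta_1}{\sqrt{\beta_2}},\quad C_\beta=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\mu^2)}},\quad B_t=\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}},\quad \bar B=\sup_tB_t.$$

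The stacked table $W=[Q;K]$ starts uniformly distributed subject to $W_0W_0^\top=s_0I_{2n}$, where $s_0>0$. All gaps therefore start at zero. We take $q_0=p_0>0$, $u_0=v_0>0$ and $w_0=0$, and assume
$$\kappa>\tfrac12,\qquad \pi_1>0,\qquad \omega_C>(R-1)\omega_O>0,\qquad \rho_0<\tfrac14. \tag{2}$$
The first step must satisfy
$$\frac{\alpha_w\eta_0\bar BC_\beta}{1-\mu}<\log\frac{\kappa}{1-\kappa},\qquad \frac{s_0\lambda m_0^2\alpha_w\eta_0^2}{E}<\log\frac{1-2\rho_0}{2\rho_0}. \tag{3}$$
Finally, we assume $\partial_xF\ne0$ at iterate $1$. This excludes only a discrete set of values of $x_0$ (Appendix A.2).

### 3.2 Main results

The range is governed by the *effective clock*
$$S_t^*=\min_{0\le s\le t}\big(\sqrt s+S_t-S_s\big)\le\min\{S_t,\sqrt t\}. \tag{4}$$

**Theorem 1 (The range law).** *Under the assumptions above, for every sufficiently large $\alpha_g$, the following hold as $t\to\infty$, on an event whose probability tends to one as $d\to\infty$.*

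*(a) The tables converge, their limiting gaps are positive, and*
$$M_t\asymp (S_t^*)^2,\qquad h_t\asymp w_t\asymp\log(1/F_t)\asymp S_t, \tag{5}$$
$$\mathcal R_t\asymp\frac{(S_t^*)^2}{S_t}\le\min\Big\{S_t,\frac t{S_t}\Big\}\le\sqrt t. \tag{6}$$

*(b) For a constant $C$,*
$$-C\log t\le \nu t-\big[M_t-(R-1)h_t+w_t\big]\le C\sqrt t/\eta_t. \tag{7}$$
*If $\eta_t\to0$ and $\sqrt t\,\eta_t\to\infty$, then*
$$\mathcal R_t\sim\frac{\nu t}{\alpha_xS_t},\qquad \mathcal R_t\log(1/F_t)\sim\frac{\alpha_w}{\alpha_x}\,\nu t. \tag{8}$$

In the regime of (8), a schedule that doubles $\log(1/F_t)$ halves the range. The matching and table multipliers have no effect at leading order.

**Corollary 2 (Polynomial schedules).** *For $\eta_t=\eta_0(t+1)^{-\gamma}$, the range is as follows.*

| Decay exponent | Retrieval range |
|---|---|
| $\gamma=0$ | $\Theta(1)$ |
| $0<\gamma<1/2$ | $(1+o(1))\,\dfrac{(1-\gamma)\log(1/\beta_2)}{2\alpha_x\eta_0}\,t^\gamma$ |
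| $1/2\le\gamma<1$ | $\Theta(t^{1-\gamma})$ |
| $\gamma=1$ | $\Theta(\log t)$ |

To describe constant steps, define
$$\Phi(y)=\frac{1-\beta_1}{1-\beta_1e^{y}}\sqrt{\frac{1-\beta_2e^{2y}}{1-\beta_2}},\qquad 0\le y<\nu.$$
This is the limiting size of Adam's normalized update on the gradient sequence $e^{-yt}$.

**Theorem 3 (The constant-step cutoff).** *In Theorem 1, suppose $\eta_t\to\eta>0$ and*
$$4(\alpha_w+2\alpha_x)\eta\le\sqrt{(1-\beta_2)(1-\mu^2)}. \tag{9}$$
*Then $(w_t/t,h_t/t)$ converges to the unique positive solution $(\dot w,\dot h)$ of*
$$\dot w=\alpha_w\eta\,\Phi(\dot w),\qquad \dot h=\alpha_x\eta\,\Phi(\dot w+2\dot h), \tag{10}$$
*and*
$$\frac{M_t}{h_t}\to R+1+\chi,\qquad \chi=\frac{\nu-\dot w-2\dot h}{\dot h}>0.$$
*For every integer $r<R+2+\chi$, $\mathcal E_t(r)\to0$. For every integer $r>R+2+\chi$, some fixed input of lag $r$ has correct-answer probability tending to zero. Moreover,*
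$$\chi(2+\chi)<\Big(\frac{\nu}{\alpha_x\eta}\Big)^2. \tag{11}$$
*In particular, the cutoff is exactly $R+2$ whenever $\log(1/\beta_2)\le2\sqrt3\,\alpha_x\eta$.*

For example, take $(\beta_1,\beta_2,\eta_t)=(0.9,0.999,10^{-3})$ and $\alpha_x=\alpha_w=1$. Use the main experimental setting of Anonymous (2027): $R=3$, $(\kappa,\omega_C,\omega_O)=(0.6,0.3,0.1)$, $D=0$, $s_0=m_0=E=1$ and $\lambda=4$. Here $C_\beta<7.3$ and $\bar B<4$. Conditions (2), (3) and (9) hold, and $\chi<0.12$. At the other extreme, (10) gives $\chi\sim\nu/(\alpha_x\eta)$ as $\eta\to0$.

**Proposition 4 (Removing the memory).** *Set $\beta_1=\beta_2=0$, so that the scalars follow sign descent, and read (3) with $\mu=0$. With the quantifiers of Theorem 1, $\mathcal R_t\asymp S_t$.*

## 4 WHY MORE LEARNING RATE CAN SHORTEN THE RANGE: PROOF SKETCHES

**Three gradients share one speed limit.** Adam's raw denominator shrinks by at most a factor $e^{-\nu}$ per update. A coordinate whose gradient decays faster than this stalls. Up to polynomial factors, the late gradients of the decoder $w$, the recency parameter $x$ and the matching factor $q$ are
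$$e^{-w},\qquad e^{-w-2h},\qquad e^{-w-M+(R-1)h}.$$
Each exponent can grow by about $\nu$ per update at most. Matching would otherwise grow like $S_t^2$, so it reaches the limit first. Extra learning rate then increases $h$ with no matching increase in $M$, and $M/h$ falls.

**Long memory restores the GD balance.** When the step is large relative to $\nu$, the recency exponent also approaches the limit. Equating the last two exponents gives $M\approx(R+1)h$. Recency stays slightly below the limit, and this slack secures lag $R+2$.

**Binding must stay ahead.** Leakage adds an adverse term to the matching gradient. Binding obeys the same speed limit, so a large $\alpha_g$ does not give it a faster exponential rate. We instead compare the two second moments. Whenever the adverse term becomes a noticeable fraction of the matching gradient, the normalized binding gradient is at least a constant times the normalized matching gradient. A large $\alpha_g$ then keeps that fraction below one.

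## 5 COMPARISON WITH A REPORTED EXPERIMENT

This section is a heuristic check and is not used in any proof. Anonymous (2027, Appendix G.2) run $10^5$ updates with $\eta_t=400/(t+8000)$, $(\beta_1,\beta_2)=(0.9,0.99)$, $\alpha_x=0.2$, $\alpha_w=0.1$ and $R=3$. Solving (10) at the current rate and summing by coarse quadrature gives $w\approx89$ and $h\approx100$. Since $\nu t\approx502.5$, the balance in (7) predicts
$$M/h\approx2+(502.5-89)/100\approx6.1.$$
They report $M/h=6.088$ and loss $1.30\times10^{-39}\approx e^{-89.5}$. The calculation has no fitted parameter.

## 6 DISCUSSION

In this model, Adam's unbounded retrieval range requires a vanishing learning rate, and inverse-square-root decay gives the best order.

The results concern full-batch training in exact arithmetic. The thresholds on $\alpha_g$ and $d$ are not quantitative and depend on the schedule. In particular, the proof uses the first nonzero binding update to make the leakage small. Condition (2) is also somewhat stronger than the data condition of Anonymous (2027). We do not treat small $\alpha_g$, and we do not determine the leading constant at $\gamma=1/2$.

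## ORGANIZATION OF THE APPENDICES

Appendix A collects facts about Adam and the loss. Appendix B defines *regular* runs and proves regularity up to any fixed time. Appendix C estimates regular runs and shows that regularity persists forever. Appendix D proves the main results.

Positive constants $c,C$ may depend on the fixed quantities of Sections 2 and 3.1, including the schedule. They **never depend on $\alpha_g$, $d$, $W_0$ or a time index**. By symmetry, $p_t=q_t$ and $v_t=u_t$ throughout. We write $G^z_t=-\partial_zF$ at iterate $t$.

## A TECHNICAL TOOLS

### A.1 Scalar Adam

Given a sequence $G_t$, let $A_t=\beta_1A_{t-1}+(1-\beta_1)G_t$ and $V_t=\beta_2V_{t-1}+(1-\beta_2)G_t^2$. Define
$$\xi_t=\frac{G_t}{\sqrt{V_t}},\qquad\bar\xi_t=\frac{A_t}{\sqrt{V_t}},\qquad\Omega(t)=\tfrac12\log\sum_{k\le t}e^{2\nu k}G_k^2.$$
We write $\xi^z$ and $\Omega_z$ when the sequence is $G^z$. A scalar $z$ with multiplier $\alpha$ moves by $\alpha\eta_tB_t\bar\xi_t$, where $B_t\asymp1$ and $B_t\to1$. For some $\mu_t\in[0,\mu]$,
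$$\bar\xi_t=\mu_t\bar\xi_{t-1}+(1-\beta_1)\xi_t,\qquad|\xi_t|=\frac{|G_t|e^{\nu t-\Omega(t)}}{\sqrt{1-\beta_2}}\le\frac1{\sqrt{1-\beta_2}},\qquad|\bar\xi_t|\le C_\beta. \tag{12}$$
The last bound is Cauchy–Schwarz. Hence $q,x,w$ move by $O(\eta_t)$ per update and are $O(1+S_t)$. If all gradients through time $t$ are nonnegative, then
$$z_{t+1}-z_t\ge c\alpha\eta_t\xi_t. \tag{13}$$

The next lemma relates movement to the growth of $\Omega$. The first inequality in (b) is a standard logarithmic sum bound (see Défossez et al., 2022).

**Lemma 5 (Movement and memory).** *Let $s<t$ and $L\ge0$. In (b)–(d), assume $\Omega(s)>-\infty$.*

*(a) For either sign, $\pm(z_t-z_s)\le C\alpha\big(1+\sum_{s<k<t}\eta_k(\pm\xi_k)_+\big)$.*

*(b) $\sum_{s<k\le t}\xi_k^2\le C(\Omega(t)-\Omega(s))$. If $\Omega(t)-\Omega(s)\ge1$, then $\sum_{s<k\le t}|\xi_k|\ge c$.*

*(c) Let $\Gamma_k>0$. If $|G_k|\le e^L\Gamma_k$ for $k\le s$ and $|G_k|\ge e^{-L}\Gamma_k$ for $s<k\le t$, then*
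$$\Omega(t)-\Omega(s)\ge\Omega_\Gamma(t)-\Omega_\Gamma(s)-2L.$$

*(d) If $G_s>0$ and $0<G_k\le CG_{k-1}$ for $s<k<t$, then*
$$z_t-z_s\ge c\alpha\sum_{s<k<t}\eta_k\big(\Omega(k)-\Omega(k-1)\big)-C\alpha.$$
*If also $\Omega(k)-\Omega(s)\ge c_1(k-s)-L$ for these $k$, then $z_t-z_s\ge cc_1\alpha(S_t-S_{s'})-C\alpha$, where $s'=\min\{t,s+1+\lceil L/c_1\rceil\}$.*

*Proof.* For (a), unroll (12) from time $s$ and use that $\eta_k$ is nonincreasing. Part (b) follows from
$$\Omega(k)-\Omega(k-1)=-\tfrac12\log\big(1-(1-\beta_2)\xi_k^2\big).$$
For its second claim, either some $(1-\beta_2)\xi_k^2$ exceeds $1/2$, or every increment is at most $C|\xi_k|$.

Part (c) follows from $e^{2\Omega(t)-2\Omega(s)}-1\ge e^{-4L}\big(e^{2\Omega_\Gamma(t)-2\Omega_\Gamma(s)}-1\big)$.

In (d), $V_k/V_{k-1}\le C$. The increments of $\Omega$ are therefore bounded, and hence at most $C\xi_k$. Also $\bar\xi_k\ge(1-\beta_1)\xi_k-C_\beta\mu^{k-s}$, which gives the first claim. For the second, the partial sums of the increments dominate those of $c_1\mathbf 1\{k\ge s'\}$. Summation by parts finishes the proof. □

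**Lemma 6 (Limiting speed).** *Put $\bar y=(1-\beta_1)/4$. Suppose $G_t>0$ eventually and*
$$\log(G_t/G_{t+1})=y_0+k\bar\xi_t+o(1),$$
*where $0\le y_0<\nu$, $k\ge0$ and $y_0+kC_\beta\le\bar y$. Then $y=k\Phi(y_0+y)$ has a unique solution $y\in[0,\nu-y_0)$, and $\bar\xi_t\to\Phi(y_0+y)$.*

*Proof.* With $P_t=A_t/G_t$, we have $\bar\xi_t=P_t\xi_t$ and
$$P_{t+1}=1-\beta_1+\beta_1e^{y_0+k\bar\xi_t+o(1)}P_t,\qquad\xi_{t+1}^{-2}=1-\beta_2+\beta_2e^{2y_0+2kP_t\xi_t+o(1)}\xi_t^{-2}.$$
For $k=0$ these are contracting linear recursions, and $\bar\xi_t\to\Phi(y_0)$. This case works for every $y_0<\nu$, so it also shows $\Phi\le C_\beta$.

Let $k>0$ and $P(y)=(1-\beta_1)/(1-\beta_1e^y)$. On $[0,\bar y]$ we have $\beta_1e^y\le e^{-3\bar y}$, so $1\le P<2$ and $(\log P)'\le1/(3\bar y)$. Let $y_-$ and $y_+$ be the lower and upper limits of $k\bar\xi_t$. By (12), $0\le y_-\le y_+\le\bar y-y_0$. The first recursion puts all limit points of $P_t$ in $[P_-,P_+]$, where $P_\pm=P(y_0+y_\pm)$.

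In the second recursion, freeze $P_t=P\in(0,2]$ and drop the error. The resulting map $\xi_t\mapsto\xi_{t+1}$ is increasing on $(0,(1-\beta_2)^{-1/2}]$, because $kP\xi\le1/2$ there. It is decreasing in $P$ and $y_0$. Every orbit converges monotonically to the unique positive root $\xi(P)$ of
$$(1-\beta_2)\xi^2+\beta_2e^{2y_0+2kP\xi}=1.$$
This root is continuous in $(P,y_0)$. It decreases in $P$, so the equation shows that $P\xi(P)$ increases. Comparison with frozen maps gives
$$0<kP_-\xi(P_+)\le y_-\le y_+\le kP_+\xi(P_-),$$
and hence $y_+/y_-\le(P_+/P_-)^2$. Therefore
$$\frac{y_+-y_-}{\bar y}\le\log\frac{y_+}{y_-}\le\frac{2(y_+-y_-)}{3\bar y}.$$
So $y_+=y_-$, and the root equation becomes $y=k\Phi(y_0+y)$ with $y_0+y<\nu$.

Every solution has $y_0+y\le\bar y$, since $\Phi\le C_\beta$. On that range, $\log(y/\Phi(y_0+y))$ has derivative at least $1/y-1/(3\bar y)>0$. This proves uniqueness. □

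### A.2 Population gradients

The derivative of a row's loss with respect to its odds is
$$\Lambda(T)=\frac{2w\,\sigma(-w\psi(T))}{(1+T)^2}.$$
Let $T_{\max}$ be the largest training odds and put $\Gamma=\sigma(-w\psi(T_{\max}))$. For $w\ge0$,
$$\tfrac12e^{-w}\le\Gamma\le1,\qquad|G^w|\le\Gamma,\qquad|G^x|\le Cw\Gamma\min\{1,T_{\max}\}. \tag{14}$$

Suppose $q,u,w$ and all gaps are positive, and $\rho<1/4$. Every training odds is nondecreasing in $\rho$, and some increase strictly, so $G^u>0$. Only the first term of $T_{O,j}$ in (1) increases with $M_{ab}$. Write $G^q=G^+-G^-$, where $G^->0$ collects these adverse terms, and set $\theta=G^-/G^+$. For $M_{ab}\ge0$, the derivatives of the first two terms of $T_{O,j}$ have absolute ratio at most
$$\frac{2\rho\,e^{M_{ab}}}{1-2\rho}. \tag{15}$$
Thus $\theta$ is at most the maximum of (15) over pairs.

**Lemma 7 (The decoder).** *We have $w_1=\alpha_w\eta_0$ and $w_t\ge c$ for $t\ge1$. For all $s\le t$,*
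$$\Omega_\Gamma(t)-\Omega_\Gamma(s)\ge c(t-s)-C(1+S_s). \tag{16}$$

*Proof.* For $w\ge0$ we have $G^w\ge\kappa-\sigma(w)$, which is positive below $w_b=\log(\kappa/(1-\kappa))$. So $w_1=\alpha_w\eta_0$, and $w$ increases until it first reaches $w_b$. By (12), any later excursion below $w_b$ has depth at most $\alpha_w\eta_0\bar BC_\beta/(1-\mu)$. This is less than $w_b$ by (3).

By (14), $\Omega_\Gamma(s)\le\nu s+C$ and $\Omega_\Gamma(t)\ge\nu t-w_t-\log2$. If $\eta_t\to0$, then $w_t\le C(1+S_s)+\nu(t-s)/2$, which gives (16).

Otherwise $S_s\asymp s$. We have $\Omega_w\le\Omega_\Gamma$ and $\Omega_w(0)\ge\log(\kappa-1/2)$. Lemma 5(a,b) and Cauchy–Schwarz give $w_t\le C+C\sqrt{t(\Omega_\Gamma(t)+C)}$. Substitution yields $\Omega_\Gamma(t)\ge ct-C$, and (16) follows. □

The sign of the recency gradient is controlled by
$$f=M-(R+1)h.$$

**Lemma 8 (The recency gradient).** *Fix $C_0$. Suppose $w>0$, $\rho<1/4$, $\rho M\le C_0$ and $0\le M\le M_{ab}\le3M$ for all pairs. There is a constant $f_*>0$ such that:*

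*(a) if $f\ge f_*$, then $T_{\max}$ is attained by an overwrite row and $G^x\asymp\sigma(x)w\Gamma e^{-2h}$;*

*(b) if $f\le-f_*$, then $G^x<0$.*

*Proof.* Let $T_O$ be the largest overwrite odds and $U(h)=e^{-2h}+e^{-3h}$. By (1),
$$T_{C,\ell}\asymp e^{(\ell-1)h-M_{ab}},\qquad0\le T_O-U(h)\le C(\rho Me^{-2h}+e^{-M-h}). \tag{17}$$
Also $\partial_hT\asymp T$ on recall rows and $-\partial_hT\asymp T$ on overwrite rows.

(a) Here $T_O\asymp e^{-2h}$, while recall odds are at most $Ce^{-f-2h}$. For large $f_*$, the overwrite contribution to $-\partial_hF$ is therefore of order $w\Gamma e^{-2h}$. The recall contribution is $O(e^{-f})$ times this.

(b) Here $h\ge f_*/(R+1)$ is large. The function $\sigma(-w\psi(T))$ increases with $T$. It therefore suffices to find one recall row for which $\min(T,1/T)/T_O$ exceeds a large constant. Use a pair with $M_{ab}=M$.

- If $M\ge h$, some $\ell\in\{2,\dots,R\}$ has $|(\ell-1)h-M|\le\max\{h,2h-f_*\}$. The ratio is then at least $ce^{\min(h,f_*)}$.
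- If $M<h$, then $\ell=2$ gives a ratio at least $ce^{2M}$. This suffices when $M$ exceeds a constant $M_*$.

It remains to treat $M\le M_*$ with $h$ large. Each overwrite row has $T<1$ and contributes at most $(1+o(1))we^{-h}$ times its weight. Each lag-two recall row has $T>1$ and contributes at most $-(1-o(1))we^{-h}$ times its weight. The errors vanish as $h\to\infty$, uniformly in $w$. The sum is negative because $\omega_C/(R-1)>\omega_O$. □

At iterate $0$, all gradients except $G^w$ vanish. So $G^x_1$ is a deterministic real-analytic function of $x_0$. By Lemma 8(b) it is negative for large $x_0$. Its zeros are thus discrete, as claimed in Section 3.1.

### A.3 From margins to retrieval

The success half of the next lemma is Proposition 6 of Anonymous (2027).

**Lemma 9.** *Suppose the tables are bounded, the gaps are positive, $h_t,w_t\to\infty$ and $m_t\rho_t\to0$. If $M_t-(r_t-1)h_t\to\infty$, then $\mathcal E_t(r_t)\to0$. If $M_{ab,t}-(r_t-1)h_t\to-\infty$, the lag-$r_t$ recall input on $(a,b)$ has correct-answer probability tending to zero. Consequently, $\mathcal R_t=M_t/h_t+O(1)$.*

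*Proof.* Leakage changes each score by $O(m\rho)=o(1)$. Summing over older and newer records bounds the odds of any input of lag at most $r$ by
$$(1+o(1))\,\frac{e^{-h}+e^{-M+(r-1)h}}{1-e^{-h}}.$$
An input with odds $T$ is answered correctly with probability at least $\sigma(w\psi(T))$. Equality holds on recall inputs, where $T\ge e^{-M_{ab}+(r-1)h}$. For the last claim, take $r_t=\lfloor M_t/h_t\rfloor$, and then $r_t=\lceil M_t/h_t\rceil+2$ with a pair of smallest gap. □

## B ACQUISITION OVER A FINITE HORIZON

The loss depends on the tables through $H=QK^\top$. Thus $-\nabla_WF=\mathcal DW$, where $\mathcal D$ has zero diagonal blocks and off-diagonal blocks $-\nabla_HF$ and its transpose. Since $|\partial T/\partial\Delta_{ab}|\le mT$ and the table denominators are at least $E$,
$$\|\mathcal D_t\|\le Cm_tw_t\min\{1,T_{\max,t}\},\qquad\|W_{t+1}-W_t\|\le C\eta_t\sum_{j\le t}\beta_1^{t-j}\|\mathcal D_j\|\,\|W_j\|. \tag{18}$$
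The second bound holds for both the Frobenius norm and the largest-entry norm of $W$.

**A symmetric reference.** Define $\bar W_t$ from $\bar W_0=W_0$ by running the table update with denominator exactly $E$. Its gradients use the actual run's scalars and the reference tables. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. If $H=\bar\Delta\Pi$, all gaps equal $\bar\Delta$ and $-\nabla_HF=g\Pi$. Here $(n-1)g$ is minus the derivative of one pair's loss with respect to its gap. Induction gives
$$\bar Q_t=(I-\Pi)Q_0+\Pi(y_tQ_0+y_t'K_0),\qquad\bar K_t=(I-\Pi)K_0+\Pi(y_tK_0+y'_tQ_0),$$
and $\bar Q_t\bar K_t^\top=\bar\Delta_t\Pi$ with $\bar\Delta_t=2s_0y_ty'_t$. The coefficients start at $(1,0)$ and satisfy
$$(y_{t+1},y'_{t+1})=(y_t,y'_t)+\frac{\lambda\eta_t}E\sum_{j\le t}\frac{(1-\beta_1)\beta_1^{t-j}}{1-\beta_1^{t+1}}\,g_j\,(y'_j,y_j). \tag{19}$$

We have $g_0=0$. Also $0<g_1\le m_0w_1/2$, by (15) and $T\Lambda(T)\le w/2$. Hence $\delta:=\bar\Delta_2$ is positive, is independent of $\alpha_g$, $d$ and $W_0$, and is at most $s_0\lambda m_0\alpha_w\eta_0^2/E$. By (3), we can fix
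$$\frac{2\rho_0e^{m_0\delta}}{1-2\rho_0}<\bar\theta<1,\qquad C_0=1+(1+S_2)m_0\delta.$$

Call the run **regular through $\tau$** if, for all $2\le s\le t\le\tau$ and all pairs,

- **(R1)** $\delta/2\le\Delta_{ab,t}\le3\Delta_{\min,t}$ and $M_t\ge M_s-1$;
- **(R2)** $(1+S_t)\rho_tM_t\le C_0$;
- **(R3)** $\theta_t\le\bar\theta$.

The gradients $G^q,G^u$ vanish at times $0$ and $1$, because the gaps do. On a regular run they are positive on $[2,\tau]$, by induction. So $q$ and $u$ are nondecreasing through $\tau+1$, and $\rho_t\le\rho_0$.

**Lemma 10 (Acquisition).** *Fix $N\ge3$ and $\epsilon>0$. For all large $\alpha_g$, with probability tending to one as $d\to\infty$, the run is regular through $N$ and $\theta_3\le\epsilon$. Moreover, on $[2,N]$ the sequence $\bar\Delta_t$ is nondecreasing and $|\Delta_{ab,t}-\bar\Delta_t|\le\epsilon$.*

*Proof.* Let $\iota$ be the largest absolute entry of $W_0$. Each row is uniform on a sphere, so $\iota\to0$ in probability. Up to time $N$, (18) bounds $\|W_t\|_F$ and $\|\bar W_t\|_F$ by a constant $C_N$. It also bounds all table entries and table-gradient entries by $C_N\iota$. The table denominators are thus $E+O_N(\iota)$. On these bounded sets, the table gradient is Lipschitz in $W$, uniformly in $\rho\in[0,1]$ and $d$. Induction gives $\|W_t-\bar W_t\|_F\le C_N\iota$, with $C_N$ independent of $\alpha_g$.

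For small $\iota$, (R1)–(R3) therefore hold at time $2$, and $g_2>0$. The gradient $G^u_2>0$ is the first nonzero one, so (13) gives $u_3\ge c\alpha_g\eta_2$. Thus $\rho_3\to0$ as $\alpha_g\to\infty$.

Now induct over $3\le t\le N$. Regularity so far gives $\rho_t\le\rho_3$. For large $\alpha_g$, this gives (R2) and makes (15) smaller than $\min\{\epsilon,\bar\theta\}$ at both the actual and the reference gaps. So (R3) holds and $g_t>0$. By (19), $\bar\Delta_t$ is nondecreasing. Small $\iota$ then gives (R1) and the gap estimate. □

## C THE INFINITE TAIL

In Lemmas 11–13, the run is regular through $\tau$. Times lie in $[2,\tau]$ unless stated otherwise, and no constant depends on $\tau$.

### C.1 The training odds become small

**Lemma 11.** *For $s\le t$,*
$$f_t\ge-C,\qquad h_t\ge h_s-C,\qquad x_t\ge-C,\qquad T_{\max,t}\asymp e^{-2h_t}. \tag{20}$$
*Moreover, $h_t\ge(\log S_t)^{3/2}$ whenever $S_t\ge C$.*

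*Proof.* **1. Barriers.** Let $k$ be the last time up to $t$ with $f_k>-f_*$, or $k=2$ if there is none. After $k$ we have $G^x<0$, so $h_t\le h_k+C$ by Lemma 5(a). With (R1), this gives $f_t\ge-C$. Then (17) gives $T_{\max}\asymp e^{-2h}$.

Next let $k$ be the last time in $[s,t]$ with $f_k<f_*$. After $k$ we have $G^x>0$, so
$$h_t\ge h_k-C\ge\frac{M_s}{R+1}-C\ge h_s-C.$$
If there is no such $k$, Lemma 5(a) gives the same conclusion directly.

**2. Matching outgrows $\log S_t$.** We show
$$M_t\ge c\log^2(1+S_t)-C. \tag{21}$$
We may assume that $S=S_t$ is large and $M_t\le\sqrt S$. By (R3), $G^q\asymp G^+$. The row attaining $T_{\max}$ contributes at least $c\Gamma e^{-C(M+h)}$ to $G^+$, and $G^+\le CMw\Gamma$. Since $h\le C(1+M)$, we get $|\log(G^q_k/\Gamma_k)|\le C\sqrt S$ for $2\le k\le t$.

Let $k_0$ be the first time with $S_{k_0}\ge\sqrt S$, and put $k_{i+1}=k_i+\lceil C_1S_{k_i}\rceil$. For a large constant $C_1$, (16) and Lemma 5(c) give $\Omega_q(k_{i+1})-\Omega_q(k_i)\ge1$. By Lemma 5(b) and (13), each window $(k_i,k_{i+1}]$ that ends before $t$ increases $q$ by at least $c\eta_{k_{i+1}}$. On the other hand,
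$$\log(S_{k_{i+1}}/S_{k_i})\le(C_1+1)\eta_{k_i}.$$
Summing gives $q_t\ge c\log S-C$. Since $M_t\ge cq_t^2$, (21) follows.

Once $S_k\ge C$, (21) shows that $x_k\le0$ implies $f_k\ge f_*$, and hence $G^x_k>0$. Lemma 5(a) gives $x_t\ge-C$.

**3. Recency follows.** Suppose $S=S_t$ is large and $h_t<(\log S)^{3/2}$. Let $s_1,s_2$ be the first times at which the cumulative rate reaches $\sqrt S$ and $2\sqrt S$. By (20) and (21), $f_k\ge f_*$ on $[s_1,t]$. So $G^x\asymp w\Gamma e^{-2h}$ there. By (12), for $s_2\le k<t$,
$$h_{k+1}-h_k\ge-C\mu^{s_2-s_1}\ge-C/S.$$

By (17), (R2) and (21), $w|T_{\max}-U(h)|\le C$ on this interval. The functions $\psi$ and $\log\sigma$ are Lipschitz, so $\Gamma\asymp\sigma(-w\psi(U(h)))$. The function $\psi\circ U$ is bounded, increasing and Lipschitz, and $w\le CS$. Therefore $w\psi(U(h))$ falls by at most $C$ per update. It follows that $G^x_{k+1}\le CG^x_k$ for $s_2\le k<t$.

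By (14), Lemma 5(c) applies with $L=C(\log S)^{3/2}$. Together with (16), it gives
$$\Omega_x(k)-\Omega_x(s_2)\ge c(k-s_2)-C\sqrt S.$$
Lemma 5(d) now yields $x_t\ge cS-C\sqrt S$, a contradiction. □

**Consequences for the tables.** Lemma 11 and (18) give $\|\mathcal D_t\|\le C(1+S_t)^{-4}$. Since $1+S_t\le(1+S_j)(1+\eta_0(t-j))$, the geometric convolution in (18) preserves this bound. Also
$$\sum_{k\ge s}\eta_k(1+S_k)^{-4}\le C(1+S_s)^{-3}.$$
Discrete Grönwall now gives, for $2\le s\le t\le\tau+1$,
$$\|W_t\|_F\le C,\qquad\|W_t-W_s\|_F\le\frac C{(1+S_s)^3},\qquad M_t-M_s=c_0\Delta_{\min,t}(q_t^2-q_s^2)+O\Big(\frac1{1+S_s}\Big). \tag{22}$$

**Consequences for the gradients.** We now have $M\asymp q^2$ and $wT_{\max}\le C$. Hence $\Gamma\asymp e^{-w}$, and $\Lambda(T)\asymp we^{-w}$ on every row. Differentiating (1), and using (R2), (20) and $\rho\asymp e^{-2u^2}$, gives
$$G^+\asymp qwe^{-w-2h-f},\qquad G^-\asymp qw\rho e^{-w-2h},\qquad G^u\asymp uq\,G^-,\qquad\theta\asymp e^{f-2u^2}. \tag{23}$$
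The lower bound on $G^+$ comes from the lag-$R$ recall row of a pair with smallest gap. The lower bounds on $G^-$ and $G^u$ come from the overwrite rows with $j=1$.

### C.2 The speed limit

Put $\zeta_t=\eta_tq_t\xi^q_t$.

**Lemma 12.** *For $2\le s<t\le\tau+1$,*
$$q_t^2-q_s^2\le C\Big(1+\sum_{s<k<t}\zeta_k\Big). \tag{24}$$
*For $t\le\tau$, we have $q_t\le CS_t^*$ and $\Omega_q(t)\le C\sqrt t/\eta_t$.*

*Proof.* By (13), $q_{t+1}^2-q_t^2\ge c\zeta_t$. Equations (22) and (23) then give $G^q_{t+1}\le CG^q_te^{-c\zeta_t}$ for $t<\tau$. Since $V_{t+1}\ge\beta_2V_t$,
$$\zeta_{t+1}\le C\zeta_te^{-c\zeta_t}\le C.$$
Also $\zeta_2\le C$. Unrolling (12), and using $q_k\le C(1+j)q_{k-j}$, gives
$$q_{k+1}^2-q_k^2\le C\sum_{j=0}^k(1+j)\mu^j\zeta_{k-j}.$$
Sum over $s\le k<t$. The terms with $k-j\le s$ contribute at most $C$ in total, which proves (24).

Taking $t=s+1$ shows that $q^2$ has bounded increments, so $q_s\le C(1+\sqrt s)$. Combining this with $q_t\le q_s+C(S_t-S_s)$ gives $q_t\le CS_t^*$. Finally, $\Omega_q(2)=O(1)$, and Lemma 5(d) gives $\eta_t(\Omega_q(t)-\Omega_q(2))\le Cq_{t+1}\le C\sqrt t$. □

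### C.3 Lower bounds on growth

Measure the distance of the three gradient exponents from the speed limit by
$$X_t=\nu t-w_t,\qquad Y_t=X_t-2h_t,\qquad Z_t=Y_t-f_t.$$
By (23) and Lemma 12,
$$Z_t\le\Omega_q(t)+C\le C\sqrt t/\eta_t. \tag{25}$$

**Lemma 13.** *We have $X_t\ge X_s-C$ for $0\le s\le t$. Moreover, $M_t\asymp(S_t^*)^2$, and each of $f_t,h_t,w_t$ is at least $cS_t-C$.*

*Proof.* **1. The decoder stays below the limit.** Once $S_s\ge C$, we have $T_{\max}\le1/2$ and so $G^w_s\asymp e^{-w_s}$. Since $\Omega_w(0)\ge-C$, it follows that $\Omega_w(s)\ge X_s-C$ for all $s\ge0$. By (12), $|\xi^w_k|\le Ce^{X_k-X_s}$ for $k\ge s$.

Let $j$ be the last time in $[s,t]$ with $X_j\ge X_s-C_2$. For a large constant $C_2$, Lemma 5(a) gives $w_t-w_j\le C+\nu(t-j)$. Hence $X_t\ge X_s-C$. Consequently $\Omega_\Gamma(t)\le X_t+\frac12\log(t+1)+C$, and (16) gives
$$X_t\ge ct-C. \tag{26}$$

**2. Vanishing rates.** Suppose $\eta_t\to0$. For $k\le t$, (25) and (26) give
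$$\Omega_q(k)-\Omega_q(2)\ge X_k-M_k-C\ge c(k-2)-Cq_t^2.$$
By Lemma 5(d), $S_t-S_{s'}\le Cq_t$ for some $s'\le Cq_t^2$. Hence $S_t^*\le Cq_t$, and $M_t\asymp(S_t^*)^2$.

Moreover, $(S_t^*)^2/S_t\to\infty$. Indeed, if the minimizer $s$ in (4) has $S_s\le S_t/2$, then $S_t^*\ge S_t/2$. Otherwise $s$ is large and $(S_t^*)^2/S_t\ge s/(2S_s)$, which diverges. Since $h_t\le C(1+S_t)$, we obtain $f_t\ge S_t-C$.

**3. Rates bounded below.** Suppose $\inf_t\eta_t>0$ and $t$ is large. Let $Y^*=Y_j=\max_{0\le k\le t}Y_k$. By (14) and (20), $|G^x_k|e^{\nu k}\le Cte^{Y_k}$ for $k\le t$. So $\Omega_x(t)\le Y^*+C\log t$. Our assumption $G_1^x\ne0$ gives $\Omega_x(1)\ge-C$. By Lemma 5(a,b),
$$h_t\le C+C\sqrt{t(Y^*+C\log t)}.$$
By (26), $Y^*\ge ct-C-2h_t$. These two bounds force $Y^*\ge c't$ for a constant $c'>0$.

Now (25) gives $f_j\ge Y^*-C\sqrt t\ge f_*$. Lemma 8(a) then gives $\Omega_x(j)\ge Y^*-C$. Thus $|\xi^x_k|\le Cte^{Y_k-Y^*}$ on $[j,t]$. Let $s$ be the last time in $[j,t]$ with $Y_s\ge Y^*-2\log t$. After $s$ we have $|\xi_k^x|\le C/t$, so $h_t\le h_s+C$ by Lemma 5(a). By Step 1, $Y_t\ge Y_s-C$. Using (25) again,
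$$f_t\ge c't-C\sqrt t.$$
Since $M_t\ge f_t$ and $S_t^*\le\sqrt t$, we also get $M_t\asymp(S_t^*)^2$.

**4. Recency and decoder.** In both cases there is a constant time $t_0$ after which $f_k\ge f_*$, $G^x\asymp we^{-w-2h}$ and $G^w\asymp e^{-w}$. Consecutive values of each gradient then have bounded ratios. By (20) and (26),
$$\Omega_x(k)-\Omega_x(t_0)\ge c(k-t_0)-C(1+h_t),\qquad\Omega_w(k)-\Omega_w(t_0)\ge c(k-t_0)-C.$$
Lemma 5(d) gives $h_t\ge x_t\ge cS_t-C(1+h_t)$ and $w_t\ge cS_t-C$. Rearranging the first bound finishes the proof. □

### C.4 Regularity persists

**Lemma 14.** *For all large $\alpha_g$, with probability tending to one as $d\to\infty$, the run is regular through every $\tau$.*

*Proof.* We choose, in order, a large $N$, a small $\vartheta>0$, a small $\epsilon\le\vartheta$ and a large $\alpha_g$. The constants of Lemmas 11–13 depend on none of these. Work on the event of Lemma 10. Assume regularity through $\tau\ge N$, and put $t=\tau+1$.

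**(R1).** By (22),
$$|\Delta_{ab,t}-\bar\Delta_N|\le\epsilon+C(1+S_N)^{-3}\le\delta/2.$$
Since $\bar\Delta_N\ge\delta$, both gap bounds hold. Next, $M_t-M_s\ge m_s(\Delta_{\min,t}-\Delta_{\min,s})$. For $s\ge N$, this is at least $-C/(1+S_N)$. For $s<N$, Lemma 10 adds an error of at most $C\epsilon(1+S_N)^2$. Our choices make the total at least $-1$.

**(R2).** At time $\tau$, (R3), (23) and Lemma 13 give $\rho_\tau\le Ce^{-f_\tau}\le Ce^{-cS_\tau}$. Hence
$$(1+S_t)\rho_tM_t\le C(1+S_\tau)^3e^{-cS_\tau}\le1$$
for large $N$.

**(R3).** The scalars $h,w$ move by $O(1)$ in one update, and (R1) and (R2) hold at $t$. So (20), the bound $wT_{\max}\le C$, and (23) also hold at $t$, with larger constants.

Let $s$ be the last time in $[3,t]$ with $\theta_s\le\vartheta$. It exists by Lemma 10. If $s=t$, we are done. Otherwise fix $s<k<t$. By (23), (R3) and monotonicity of $u$ and $q$,
$$G^u_j\le Cu_kq_kG^q_j\quad\text{for all }j\le k,\qquad G^u_k\ge c\vartheta u_kq_kG^q_k.$$
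The first inequality compares the two second moments. Together they give $\xi^u_k\ge c\vartheta\,\xi^q_k$.

By (R3) and (23), $f_k\le2u_k^2+C$. By Lemma 13 and $h_k\le C(1+S_k)$, we have $M_k\le C(f_k+C)$. Hence $u_k\ge cq_k$, and (13) gives
$$u_t^2-u_s^2\ge c\alpha_g\vartheta\sum_{s<k<t}\zeta_k.$$
By (20), (22) and (24), $f_t-f_s\le C(1+\sum_{s<k<t}\zeta_k)$. The last relation in (23) now yields
$$\theta_t\le C\vartheta\exp\Big((C-c\alpha_g\vartheta)\sum_{s<k<t}\zeta_k\Big).$$
Choose $\vartheta<\bar\theta$ with $C\vartheta\le\bar\theta$, and then $\alpha_g$ with $c\alpha_g\vartheta\ge C$. This proves (R3) at time $t$. □

## D PROOFS OF THE MAIN RESULTS

**Proof of Theorem 1.** On the event of Lemma 14, the estimates of Appendix C hold at all times. By (22) and (R1), the tables converge with positive gaps. Since $wT_{\max}\le C$, we have $F\asymp e^{-w}$. Lemma 13 then gives (5). By (R2), $m_t\rho_t\to0$, so Lemma 9 gives (6).

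The middle expression in (7) is $Z_t$, so the upper bound is (25). For the lower bound, (12), (23) and $\Omega_q(k)\ge-C$ give
$$\zeta_k\le Cq_k^2w_ke^{Z_k}\le Ct^2e^{Z_k}\qquad(2\le k\le t).$$
For large $t$, let $s$ be the last time in $[2,t]$ with $Z_s\ge-3\log t$. By (22) and (24), $M_t-M_s\le C$. Using Lemma 13 and (20),
$$Z_t-Z_s=(X_t-X_s)-(M_t-M_s)+(R-1)(h_t-h_s)\ge-C.$$
This proves (7).

We now have $f,h,w\to\infty$, $\rho M\to0$ and $wT_{\max}\to0$. By (1),
$$G^w\sim e^{-w},\qquad G^x\sim4\omega_O\pi_1\,we^{-w-2h}. \tag{27}$$
If $\eta_t\to0$, Lemma 6 with $y_0=k=0$ gives $w_t\sim\alpha_wS_t$ and $h_t\sim\alpha_xS_t$. Both are $o(t)$. If also $\sqrt t\,\eta_t\to\infty$, then (7) gives $M_t\sim\nu t$. Lemma 9 and $F\asymp e^{-w}$ give (8). □

**Proof of Corollary 2.** For $\gamma\ge1/2$, we have $S_s\le C\sqrt s$, so $S_t^*\asymp S_t$. For $\gamma\le1/2$, we have $S_t-S_s\ge c(\sqrt t-\sqrt s)$, so $S_t^*\asymp\sqrt t$. Apply (6) and (8). □

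**Proof of Theorem 3.** Condition (9) says $(\alpha_w+2\alpha_x)\eta C_\beta\le(1-\beta_1)/4$. By (27), Lemma 6 applies to $w$ with $(y_0,k)=(0,\alpha_w\eta)$, and gives $w_{t+1}-w_t\to\dot w$. It then applies to $x$ with $(y_0,k)=(\dot w,2\alpha_x\eta)$, and gives $h_{t+1}-h_t\to\dot h$. The limits are the unique solution of (10), and $\dot w+2\dot h<\nu$.

By (7), $M_t/t\to\nu-\dot w+(R-1)\dot h$. Hence $M_t/h_t\to R+1+\chi$. Lemma 9 gives both retrieval claims, using a pair of smallest limiting gap for the failing input.

Concavity of $y\mapsto1-e^{-2y}$ gives
$$\Phi(y)^2\ge\frac{1-e^{-2(\nu-y)}}{1-e^{-2\nu}}\ge\frac{\nu-y}\nu.$$
At $y=\dot w+2\dot h=\nu-\chi\dot h$, equation (10) therefore gives $\dot h\ge(\alpha_x\eta)^2\chi/\nu$. Since $(2+\chi)\dot h=\nu-\dot w<\nu$, we obtain (11). If $\nu\le\sqrt3\,\alpha_x\eta$, then (11) gives $\chi<1$. □

**Proof of Proposition 4.** The positivity statement of Lemma 7, and Lemmas 8–10, keep their proofs when $\beta_1=\beta_2=0$. On a regular run,
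$$q_t=q_0+\alpha_m(S_t-S_2),\qquad u_t=u_0+\alpha_g(S_t-S_2).$$
Thus $f_t\ge cS_t^2-C$. By Lemma 8(a), $G^x_t>0$ once $S_t\ge C$, so $h_t=\alpha_xS_t+O(1)$. By (17), $T_{\max}\le Ce^{-cS_t}$. Hence $G^w_t>0$ after a constant time, and $w_t=\alpha_wS_t+O(1)$.

Equation (18) again gives (22), so (R1) persists as in Lemma 14. For $t\ge3$, we have $M_{ab,t}\le C(1+S_t)^2$ and $\rho_t\le Ce^{-c\alpha_g^2(1+S_t)^2}$. For large $\alpha_g$, these give (R2) and, through (15), also (R3). The run is therefore regular forever. Lemma 9 gives $\mathcal R_t=M_t/h_t+O(1)\asymp S_t$. □
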